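\documentclass[10pt,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\inp}[2]{\langle#1|#2\rangle}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Entanglement cost is the physical limit of the bounded-storage model\\ for qubit and depolarizing channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over a perfect channel, two-party cryptography is possible as soon as the adversary's quantum memory falls short of the number of transmitted qubits by a constant fraction. Over a channel that causes errors, the tolerable amount of memory has not been known. We determine it for every qubit-to-qubit channel, with or without heralded loss, and for depolarizing channels of every dimension. Against an adversary who controls the channel and stores $\nu$ qubits per channel use, oblivious transfer and bit commitment are possible if $\nu$ is below the entanglement cost of the channel, and impossible if $\nu$ is above it. This threshold can exceed both the two-way quantum capacity and the secret-key capacity. The honest parties use free classical communication and perfect collective local operations, but keep no quantum state during the protocol's single waiting time.
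\end{abstract}

\maketitle

\section{Introduction}

Two parties who distrust each other can evaluate any joint function securely once they have oblivious transfer~\cite{kilian}. Quantum communication alone provides neither this primitive nor the weaker one of bit commitment~\cite{mayers,lochau}. Both become available if the protocol contains waiting times during which a cheater can keep only a limited number of qubits~\cite{dfss}.

How much memory can the cheater be allowed? Suppose that $n$ qubits are sent over a perfect channel and that he keeps $\nu n$ qubits. Oblivious transfer was proved secure for $\nu<1/4$~\cite{dfrss} and then for $\nu<1/2$~\cite{kww}. Mandayam and Wehner~\cite{mw} asked where the physical limit lies, and showed with high-dimensional encodings that every stored fraction below one can be tolerated. Dupuis, Fawzi and Wehner~\cite{dfw} reached $n-O(\log^2 n)$ qubits with BB84 states.

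For a noisy channel the same question is harder. A cheater may replace the channel by a better one, and then hide the damage done by compressing his state among the errors that the protocol has to forgive. Error-tolerant protocols have been studied since the model was introduced~\cite{dfss,stw,wcsl,schaffner,lupo}. They give sufficient conditions, typically by subtracting the cost of error correction from an uncertainty bound. To our knowledge, none of these conditions meets an impossibility bound once the channel causes errors.

\subsection{Results}

We work in the following model. The parties start uncorrelated. They may use a finite-dimensional channel $\Lambda$ a total of $n$ times, and classical communication is free. Honest parties can apply arbitrary local operations, but hold no quantum state during a waiting time. A dishonest party controls the channel, and in particular can make it noiseless. His only restriction is that during each waiting time he keeps at most $\nu n$ qubits, along with any amount of classical data.

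Let $E_F$ denote the entanglement of formation~\cite{bdsw}, and put
\begin{equation}
E_F(\Lambda)=\max_{\psi}E_F\big((\mathrm{id}\otimes\Lambda)(\psi)\big),
\end{equation}
where $\psi$ ranges over pure states of the input and a reference.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that either (i) the input or the output of $\Lambda$ is a qubit and the Choi state of $\Lambda$ has a non-positive partial transpose, or (ii) $\Lambda(\rho)=r\rho+(1-r)\id/D$ with $0\le r\le1$ and $D\ge2$. For every $0\le\nu<E_F(\Lambda)$ there are protocols for bit commitment and for randomized oblivious transfer of $\Omega(n)$-bit strings, with one waiting time and error $2^{-\Omega(n)}$. Only one party's storage needs to be bounded. That party is the committer, respectively the receiver of the transfer, and in case (i) sits at a qubit end of $\Lambda$.
\item[(b)] For every channel $\Lambda$ and every $\nu>E_F(\Lambda)$, neither task can be realized with vanishing error. This holds even if both parties' storage is bounded, the channel is used adaptively in both directions, and there are many waiting times.
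\end{enumerate}
\end{theorem}

For the channels in (a), $E_F(\Lambda)$ equals the entanglement cost $E_C(\Lambda)$~\cite{af,fang,dong}, the number of Bell pairs per use needed to simulate $\Lambda$. Berta \emph{et al.}~\cite{bbcw} introduced this quantity and used it to bound the power of the adversary's memory. Theorem~\ref{thm:main} shows that it measures exactly what the honest parties' channel is worth.

The partial transpose condition holds automatically for a channel from a qubit to a qubit or qutrit with $E_F(\Lambda)>0$~\cite{hhh}. Consider therefore a qubit channel whose Choi state has concurrence $C$, followed by heralded loss with transmission probability $\eta$. By~\cite{wootters} and~\cite[Eq.~(21)]{af}, the threshold is
\begin{equation}\label{eq:formula}
\nu^*=\eta\; h\!\left(\frac{1+\sqrt{1-C^2}}{2}\right),
\end{equation}
where $h$ is the binary entropy. Depolarizing noise with bit error rate $e\le1/3$ has $C=1-3e$. Table~\ref{tab} shows that the cheater may then hold more perfect qubits than the honest parties could transmit by any method.

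\begin{table}[h]
\begin{tabular}{l|ccccc}
bit error rate $e$ & $1\%$ & $5\%$ & $11\%$ & $20\%$ & $30\%$\\ \hline
threshold $\nu^*$ & 0.957 & 0.789 & 0.554 & 0.250 & 0.025\\
$1-h(3e/2)$ & 0.888 & 0.616 & 0.354 & 0.119 & 0.007
\end{tabular}
\caption{The lossless qubit depolarizing channel. The last row is an upper bound on its two-way quantum and secret-key capacities~\cite{plob}.}
\label{tab}
\end{table}

Like~\cite{mw}, this is a result about what is possible in principle. The protocol uses entanglement distillation and linearly many rounds of classical messages, and the constants hidden in $\Omega(n)$ are small.

\subsection{Techniques}

Most of the work lies in part (a). It is not enough to ask Bob for the outcomes of single-qubit projective measurements: for $e\ge1/4$, Werner's model~\cite{werner} lets him answer with no quantum memory at all. We proceed in three steps.

First, we attach to each transmitted system an ancilla that is only very weakly entangled with Alice, so that all ancillas together cost a negligible share of the channel uses. We construct a joint measurement of system and ancilla with a rigidity property. A cheater who can still read a certain label off the ancilla, and who can also pass Alice's test, must pass it by really measuring a system with the right correlations. Quantum inputs are a known way to test an untrusted party~\cite{buscemi,rbl}. The additional feature here is that an almost unentangled input forces the measurement in every round.

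Second, each such measurement uses up entanglement between Alice and Bob's memory. Recent block-matrix inequalities of Adesso and Fang~\cite{af} and of Fang~\cite{fang} show that the amount is at least the entanglement of formation. A cheater with less memory runs out, and is left ignorant of some labels. A noise-tolerant test for a linear amount of entanglement of formation, without this sharp rate, was given in the device-independent setting in~\cite{ay}.

Third, we turn this statement about averages into an exponential bound against general attacks. We use a R\'enyi-type potential, as in spot-checking proofs~\cite{millershi,eat}. Our potential has to follow both the remaining entanglement and a guess that Bob makes only at the end.

The outcome is the non-uniform weak string erasure of~\cite{mw}, from which oblivious transfer follows by classical post-processing. Part (b) combines channel simulation~\cite{bbcw,af} with the attack of~\cite{mayers,lochau}.

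\section{Weak String Erasure}

Weak string erasure~\cite{kww} gives Alice a string $X\in\ZZ_d^m$, and gives Bob a set $\cI\subseteq[m]$ together with the substring $X_\cI$. Call $\cI$ \emph{$p$-random} if it contains each index independently with probability $p$.

\begin{definition}
An $(m,\lambda,p,d)$-WSE protocol has the following properties.
\begin{itemize}
\item If both parties are honest, then up to an error $2^{-\Omega(m)}$ the string $X$ is uniform, $\cI$ is $p$-random and independent of $X$, and Bob outputs $(\cI,X_\cI)$.
\item If Alice is honest, Bob guesses $X$ from his final state with probability at most $2^{-\lambda m}$.
\item If Bob is honest, his output can be written as $(\cI,\hat X_\cI)$, where $\cI$ is $p$-random and independent of the joint state of the string $\hat X$ and Alice.
\end{itemize}
\end{definition}

This is the definition of~\cite{mw} with smoothing parameter zero, except that we allow a small correctness error.

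For a positive operator $\xi$ put $\sH(\xi)=\tr(\xi)\,S(\xi/\tr\xi)$, where $S$ is the von Neumann entropy and $\sH(0)=0$. For a bipartite vector $v$, let $\sH(v)$ be the value of $\sH$ on either marginal. Concavity of $S$, applied to a system and to its purifying system, gives
\begin{equation}\label{eq:H}
\sH(\xi+\xi')\ge\sH(\xi)+\sH(\xi'),\qquad
\sH(\xi)\ge\sum_k\sH(K_k\xi K_k^\dagger)\quad\text{if }\sum_kK_k^\dagger K_k=\id .
\end{equation}
Let $B$ have a fixed orthonormal basis $\{\ket z:z\in\ZZ_D\}$. For $\sigma\ge0$ on $AA'B$ and an orthonormal basis $\cX$ of $A$, define
\begin{equation}
\Delta_\cX(\sigma)=\sH(\sigma_{AA'})-\sum_{x\in\cX}\sum_z\sH\big(\bra{x,z}\sigma\ket{x,z}\big).
\end{equation}
If Bob holds $B$ and a purification of $\sigma$, this is the entanglement used up by measuring $A$ and $B$.

\begin{definition}
A Hermitian operator $W$ on $AB$ is a \emph{consumption witness} if $\max_\cX\Delta_\cX(\sigma)\ge\tr(W\sigma_{AB})$ for every finite-dimensional $A'$ and every $\sigma\ge0$ on $AA'B$.
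\end{definition}

\subsection{Protocol}

Let $\rho_{AB}$ be the result of sending half of a pure state through $\Lambda$. Alice holds $A$ and Bob holds $B$, and either of them may be the sender. Fix a consumption witness $W$ and small constants $\delta,\eps,\gamma\in(0,1/4)$.

\emph{The ancilla.} Put $N=3D$, $\omega=e^{2\pi i/N}$ and $T=\{t\in\ZZ_N:3\nmid t\}$. The system $R$ has an orthonormal basis consisting of a vector $\ket\circ$, which has \emph{label} $0$, and vectors $\ket{t,b}$ with $t\in T$ and $b\in\ZZ_D$, which have label $t$. Let $Q_t$ be the projector onto label $t$. Alice holds a copy $\bar R$ of $R$, and the joint state is
\begin{equation}
\ket\alpha_{\bar RR}=\sqrt{1-\delta}\,\ket\circ\ket\circ+\sqrt{\frac{\delta}{2D^2}}\sum_{t,b}\ket{t,b}\ket{t,b}.
\end{equation}

\emph{The joint measurement.} For $y\in\ZZ_N$ let $z(y)=y\bmod D$ and
\begin{equation}
\ket{f_y}_{BR}=\frac1{\sqrt3}\ket{z(y)}\ket\circ+\frac1{\sqrt{ND}}\sum_{t\in T}\omega^{ty}\sum_b\ket b\ket{t,b}.
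\end{equation}
The sum of $\omega^{tu}$ over $t\notin T$ equals $D$ if $D\mid u$ and vanishes otherwise. Hence $\inp{f_y}{f_{y'}}=N^{-1}\sum_{t\in\ZZ_N}\omega^{t(y'-y)}$, and the $f_y$ are orthonormal. They span the same space as the $N$ vectors $\ket z\ket\circ$ and $\sum_b\ket b\ket{t,b}$, so $\Pi=\sum_y\proj{f_y}$ commutes with every $Q_t$. The \emph{joint measurement} consists of the projectors $\proj{f_y}$, with answer ``$y$'', and $Q_t(\id-\Pi)$, with answer ``label $t$''.

\emph{The score.} Define the injective map $U_y=\inp{f_y}{\alpha}$ from $B$ to $\bar R$. For a constant $c>0$,
\begin{equation}\label{eq:U}
U_y=\sqrt{\frac{1-\delta}3}\,\ket\circ\bra{z(y)}+c\sum_{t\in T}\omega^{-ty}\sum_b\ket{t,b}\bra b .
\end{equation}
Let $U_y^+$ be its pseudoinverse. For an answer $a$, let $\Pi_a=U_yU_y^+$ if $a=y$, and $\Pi_a=Q_t$ if $a$ is label $t$. An honest answer $a$ leaves $\bar R$ in the range of $\Pi_a$. On $\bar RA$ define
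\begin{equation}\label{eq:O}
O_a=-\eps\id-c_0(\id-\Pi_a)+
\begin{cases}\frac{1-\delta}{N}\,(U_y^+)^\dagger\, W\,U_y^+&\text{if }a=y,\\ 0&\text{if $a$ is a label,}\end{cases}
\end{equation}
where the constant $c_0$ is fixed by Lemma~\ref{lem:round} below. Choose an informationally complete POVM $\{G_k\}$ on $\bar RA$, and write $O_a=\sum_ko(a,k)G_k$ with real coefficients.

Finally, take a prime $d\ge N$, put $p=1/(d+1)$, and fix a cutoff $\beta$. We regard the labels $0,\dots,N-1$ as elements of $\ZZ_d$.

\medskip\noindent\textbf{Protocol 1: WSE over a noisy channel}
\begin{enumerate}
\item \textbf{Alice and Bob:} Create $\rho^{\otimes m}$ with $m$ uses of $\Lambda$. Alice prepares $\alpha^{\otimes m}$, compresses $R^m$~\cite{schumacher}, and teleports it to Bob with Bell pairs distilled from further uses of $\Lambda$.
\item \textbf{Alice:} Secretly makes each $j\in[m]$ a \emph{key}, \emph{scored} or \emph{idle} round, with probabilities $\gamma,\gamma,1-2\gamma$. In a key round she measures the label $t_j$ of $\bar R_j$. In a scored round she measures $\{G_k\}$ and obtains $k_j$. She then discards her quantum systems.
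\item \textbf{Bob:} For each $j$, with probability $p$ \emph{reads} the label of $R_j$, and otherwise performs the joint measurement on $B_jR_j$. Call the result $a_j$.
\item[] \emph{The waiting time passes.}
\item \textbf{For $j=1,\dots,m$ in turn:} In a key round Alice says ``key'' and Bob is silent. In any other round she says ``open'', Bob sends $a_j$, and both put $t_j=0$. The score is $s_j=\frac{1-2\gamma}{\gamma}o(a_j,k_j)$ in a scored round and $s_j=0$ otherwise.
\item \textbf{Alice:} Outputs a uniform $X\in\ZZ_d^m$. If $\sum_js_j\ge\beta m$, she sends $u=X-(t_1,\dots,t_m)$. If not, she sends an independent uniform string $u$.
\item \textbf{Bob:} Puts a key round into $\cI$ if he chose to read it, and an open round with fresh probability $p$. He outputs $\cI$ and $(u_j+t_j)_{j\in\cI}$, taking $t_j$ in a key round to be the label he read.
\end{enumerate}
If distillation fails or a message is malformed, an honest party continues with default values.

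\begin{theorem}\label{thm:wse}
Suppose that the Choi state of $\Lambda$ is distillable and that $0\le\nu<\tr(W\rho)$. There are constant parameters, a constant $\lambda>0$ and $m=\Theta(n)$ such that, for large $n$, Protocol~1 uses $\Lambda$ at most $n$ times and is an $(m,\lambda,1/(d+1),d)$-WSE protocol against a Bob who stores $\nu n$ qubits and an unrestricted Alice.
\end{theorem}

We first fix the parameters and check correctness. The entropy of $R$ is $h(\delta)+\delta\log(2D^2)$, which vanishes with $\delta$. A fixed distillation step followed by hashing~\cite{bdsw} yields Bell pairs at a positive rate with exponentially small error. So Step~1 has error $2^{-\Omega(m)}$, and $m/n$ can be brought arbitrarily close to one by taking $\delta$ small.

In an honest run, the answer $y$ leaves $\bar RA$ in the subnormalized state $(1-p)U_y\rho U_y^\dagger$. The scores are therefore bounded independent variables with mean
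\begin{equation}\label{eq:mean}
(1-2\gamma)\big[(1-\delta)(1-p)\tr(W\rho)-\eps\big].
\end{equation}
Fix $\beta$ strictly between $\nu$ and $\tr(W\rho)$. Take $\delta,\eps,p,\gamma$ so small that~\eqref{eq:mean} exceeds $\beta$ and
\begin{equation}\label{eq:gap}
\beta m-\nu n-13N\gamma m=\Omega(m).
\end{equation}
By Hoeffding's inequality, honest Bob then misses the cutoff with probability $2^{-\Omega(m)}$. Every label that he reads agrees with Alice's, which proves correctness.

\subsection{Security against dishonest Bob}

Consider one open round, and let $A'$ collect Alice's systems other than $\bar RA$. Bob's answer $a$ leaves her in a subnormalized state $\varrho_a$. If he could have guessed the label, then $\sum_a\varrho_a$ has almost no coherence between labels. The next lemma, proved in Appendix~\ref{app:round}, says that in this case he pays for his score in entanglement.

\begin{lemma}\label{lem:round}
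There are $c_0,\eta_0>0$, depending only on $\delta$, $\eps$ and the dimensions of $A$ and $B$, with the following property. Let $\varrho_a\ge0$ be operators on $\bar RAA'$ whose sum $\varrho$ satisfies
\begin{equation}\label{eq:offdiag}
\|Q_t\varrho\, Q_{t'}\|_1\le\eta_0\tr\varrho\qquad\text{for all labels }t\ne t'.
\end{equation}
Then for some orthonormal basis $\cX$ of $A$, with $r$ running over the standard basis of $\bar R$,
\begin{equation}\label{eq:pay}
\sH(\varrho)-\sum_{a,r}\sum_{x\in\cX}\sH\big(\bra{r,x}\varrho_a\ket{r,x}\big)\ \ge\ \sum_a\tr(O_a\varrho_a).
\end{equation}
\end{lemma}

A memory of $q$ qubits holds at most $q$ bits of entanglement. Appendices~\ref{app:norm} and~\ref{app:many} turn this budget into the following bound.

\begin{proposition}\label{prop:many}
There is $\theta>0$, independent of $m$ and $q$, such that the following holds. Let Alice's systems $(\bar RA)^m$ and a $q$-qubit memory of Bob be in any joint state, independent of the round types. For every strategy of Bob in Step~4 and every final measurement,
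\begin{equation}
\Pr\Big[\sum_js_j\ge\beta m\text{ and Bob guesses all }t_j\Big]\le2^{-2\theta(\beta m-q-13N\gamma m)}.
\end{equation}
\end{proposition}

Alice sends nothing that depends on Step~2 before the waiting time. We may therefore postpone her measurements, condition on Bob's classical data, and apply the proposition with $q=\nu n$. Since it allows any joint state, it covers all misbehavior in Step~1.

If Bob reaches the cutoff, then $u$ is uniform and independent of everything that precedes Step~5, and guessing $X$ amounts to guessing all $t_j$. If he does not, $X$ is independent of his view. By~\eqref{eq:gap}, he guesses $X$ with probability at most $2^{-\Omega(m)}+d^{-m}\le2^{-\lambda m}$ for some constant $\lambda\in(0,1]$.

\subsection{Security against dishonest Alice}

As in~\cite{kww}, we define $\hat X$ through a simulator with perfect memory. It follows Bob in Step~1 and keeps $B_jR_j$ until round $j$ is announced. In an open round it makes Bob's random choice, measures and answers. In a key round it always measures the label $\hat t_j$. At the end it puts $\hat X=u+\hat t$, with $\hat t_j=0$ in open rounds, and only then draws a $p$-random set $\cI$.

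In the real protocol, Bob's choice in a key round influences no message, and his outcome is discarded unless he chose to read. Hence Alice's state together with $(\cI,\hat X_\cI)$ is exactly as in the real protocol, and $\cI$ is independent by construction. This completes the proof of Theorem~\ref{thm:wse}.

\section{Oblivious Transfer}

In randomized oblivious transfer, Alice obtains strings $S_0,S_1\in\{0,1\}^\ell$, and Bob obtains a random bit $C$ and the string $S_C$. A dishonest Alice learns nothing about $C$. For a dishonest Bob there is a bit $C$ such that $S_{1-C}$ is uniform given $C$, $S_C$ and his state. Errors are measured in trace distance, as in~\cite[Definition~2]{mw}.

This primitive gives bit commitment in the standard way. Bob commits to $b$ by sending $b\oplus C$, and opens by sending $b$ and $S_C$. Up to a constant multiple of the error of the transfer, the commitment is hiding, and his probabilities of opening $0$ and $1$ satisfy
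\begin{equation}\label{eq:bind}
p_0+p_1\le1+2^{-\ell}.
\end{equation}

\subsection{Security below the threshold}

Appendix~\ref{app:witness} derives the witnesses that we need from the inequalities of~\cite{af,fang}.

\begin{lemma}\label{lem:witness}
If $B$ is a qubit, or if $\rho_{AB}$ is isotropic, there are consumption witnesses $W$ with $\tr(W\rho)$ arbitrarily close to $E_F(\rho)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In case (i), choose $\rho$ to attain $E_F(\Lambda)$ and give Bob the qubit. If it is the input of $\Lambda$ that is a qubit, Bob is the sender and $B$ is the reference. The Choi state is distillable by~\cite{dclb}. In case (ii), $E_F(\Lambda)$ is attained by the isotropic Choi state~\cite[Sec.~5.1]{fang}, which is distillable whenever it is entangled~\cite{hh}. In both cases Lemma~\ref{lem:witness} and Theorem~\ref{thm:wse} give WSE.

For fixed $d$ and $\lambda$, the classical reduction of~\cite[Theorem~3]{mw} turns one instance of $(m,\lambda,1/(d+1),d)$-WSE into randomized oblivious transfer with $\ell=\Omega(m)$ and error $2^{-\Omega(m)}$. It requires $m$ to be a multiple of a fixed integer, which we may arrange. Our correctness error adds another $2^{-\Omega(m)}$.
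\end{proof}

Distillability was used only to deliver the ancillas. The partial transpose condition in (a) can therefore be dropped if the parties may also send noiseless qubits at any positive rate, however small.

\subsection{An attack above the threshold}

A cheater who implements $\Lambda$ himself can record which Kraus operator acted in each use. Given this record and the transcript, the purified protocol is in a pure state whose Schmidt rank is effectively at most $2^{n(E_F(\Lambda)+o(1))}$. His half of it then fits into his memory. Appendix~\ref{app:attack} makes this precise.

\begin{proposition}\label{prop:attack}
Let $\nu>E_F(\Lambda)$. Consider a bit commitment protocol with $n$ uses of $\Lambda$ in which honest openings fail with probability at most $\eps$. Suppose that the two views of any receiver with storage $\nu n$ are $\eps$-close after the commit phase. Then a committer with storage $\nu n$ achieves $p_0+p_1\ge2-O(\sqrt\eps)-2^{-\Omega(n)}$.
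\end{proposition}

By~\eqref{eq:bind}, this also excludes oblivious transfer for every $\ell\ge1$, which proves Theorem~\ref{thm:main}(b).

\section{Conclusion}

For noisy and lossy qubit channels, and for depolarizing channels, the bounded-storage model supports two-party cryptography up to the point where the adversary's memory suffices to simulate the honest channel. On a perfect channel this is the limit $\nu<1$ of~\cite{mw,dfw}.

Two questions remain open. For a general distillable channel, we have only placed the threshold between the best consumption witness and $E_F(\Lambda)$, and we do not know whether it equals $E_C(\Lambda)$. We also do not know how much of~\eqref{eq:formula} survives if the honest parties can only prepare and measure single qubits.

\appendix

\section{One round}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
By homogeneity we may take $\tr\varrho=1$. No constant below depends on $A'$. Put
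\[
e_1=\sum_a\tr\big[(\id-\Pi_a)\varrho_a\big],\qquad
\sigma_y=U_y^+\varrho_y(U_y^+)^\dagger,\qquad
\sigma=\frac1N\sum_y\sigma_y .
\]
The operators $\sigma_y$ and $\sigma$ act on $AA'B$, are positive, and have bounded trace. By~\eqref{eq:O},
\begin{equation}\label{eq:score}
\sum_a\tr(O_a\varrho_a)=(1-\delta)\tr(W\sigma_{AB})-c_0e_1-\eps .
\end{equation}

\emph{All $\sigma_y$ are nearly equal.} The gentle measurement lemma gives $\sum_a\|\varrho_a-\Pi_a\varrho_a\Pi_a\|_1\le2\sqrt{e_1}$. Consider the $(t,t')$ block of $\sum_a\Pi_a\varrho_a\Pi_a$ for distinct $t,t'\in T$. Label answers contribute nothing to it, and $\Pi_y\varrho_y\Pi_y=U_y\sigma_yU_y^\dagger$. So~\eqref{eq:U} and~\eqref{eq:offdiag} give
\[
c^2\Big\|\sum_y\omega^{-(t-t')y}\sigma_y\Big\|_1\le\eta_0+2\sqrt{e_1}.
\]
Every nonzero $u\in\ZZ_N$ is such a difference $t-t'$: choose $t$ congruent to neither $0$ nor $u$ modulo $3$. Fourier inversion now yields $\|\sigma_y-\sigma\|_1\le(\eta_0+2\sqrt{e_1})/c^2$. Hence the operators $\xi_y=\bra\circ\varrho_y\ket\circ$ on $AA'$ satisfy
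\begin{equation}\label{eq:rigid}
\Big\|\xi_y-\frac{1-\delta}3\bra{z(y)}\sigma\ket{z(y)}\Big\|_1=O(\eta_0+\sqrt{e_1}).
\end{equation}

\emph{The entanglement used up.} By~\eqref{eq:H},
\[
\sH(\varrho)\ge\sum_r\sH\Big(\sum_y\bra r\varrho_y\ket r\Big)+\sum_{\text{labels }a}\sH(\varrho_a).
\]
Apply~\eqref{eq:H} again to every term except the one with $r=\circ$. This shows that the left side of~\eqref{eq:pay} is at least
\[
\sH\Big(\sum_y\xi_y\Big)-\sum_{y,x}\sH(\bra x\xi_y\ket x).
\]
For a family $(\xi_y)$ of total trace one, this expression is $S(A|A')+I(A':XY)$, where $X$ and $Y$ record $x$ and $y$. By the Alicki--Fannes inequality~\cite{alicki} and homogeneity, it is bounded and uniformly continuous on families of bounded trace, uniformly in $A'$ and $\cX$. Each $z$ equals $z(y)$ for three values of $y$, so on the comparison family in~\eqref{eq:rigid} its value is $(1-\delta)\Delta_\cX(\sigma)$.

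Choose $\cX$ by the witness property. The left side of~\eqref{eq:pay} is then at least
\[
(1-\delta)\tr(W\sigma_{AB})-g(\eta_0+\sqrt{e_1}),
\]
where $g$ is a bounded nondecreasing function on $[0,2]$ with $g(0^+)=0$ that does not depend on $\eta_0$ or $c_0$. Choose $\eta_0\le1$ with $g(2\eta_0)\le\eps$, and $c_0\ge\eta_0^{-2}\sup g$. If $\sqrt{e_1}\le\eta_0$, the error term is at most $\eps$. Otherwise it is at most $c_0e_1$. Comparison with~\eqref{eq:score} proves the lemma.
\end{proof}

\section{A dimension-free expansion of Schatten norms}\label{app:norm}

In this appendix and in Appendices~\ref{app:many} and~\ref{app:attack}, entropies, scores and memory sizes are measured in nats.

For a bipartite vector $v$ and $|\theta|\le1/2$, let $\|v\|_\theta$ be the $\ell_s$-norm of its Schmidt coefficients, where $1/s=1/2+\theta$. For $\theta\ge0$ and Schmidt rank $k$,
\begin{equation}\label{eq:rank}
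\|v\|\le\|v\|_\theta\le k^\theta\|v\| .
\end{equation}
If a vector $\chi$ has normalized marginal $\tau_\chi$ on Alice's side, put $\chi(z)=\tau_\chi^z\chi$, with powers taken on the support. For $\chi=0$ put $\chi(z)=0$. This is an entire function of $z$, and $\|\chi(z)\|_{\re z}=\|\chi\|$. Every $v$ with $\|v\|_\theta=1$ and $\theta\ge0$ equals $\phi(\theta)$ for some unit vector $\phi$.

We say that an operator has \emph{size} at most $b$ if it can be written as $\sum_iK_i\otimes F_i$ with $\sum_i\|K_i\|\|F_i\|\le b$. Such an operator increases each norm $\|\cdot\|_\theta$ by a factor of at most $b$. The next proof differentiates analytic families, in the manner of Rochberg and Weiss~\cite{rw}.

\begin{lemma}\label{lem:norm}
Let $\phi$ be a unit vector with marginal $\tau$ on Alice's side, let $M$ have size at most $b$, and put
\[
J(M)=\sH(M\phi)+\re\bra\phi M^\dagger M\,(\ln\tau)\ket\phi .
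\]
Then $|J(M)|\le4b^2$, and for $0<\theta\le1/8$,
\[
\|M\phi(\theta)\|_\theta^2\le\|M\phi\|^2+2\theta J(M)+720\,b^2\theta^2 .
\]
\end{lemma}

\begin{proof}
Rescale so that $b=1$, and write $\psi=M\phi$, $\mu=\|\psi\|\le1$ and $J=J(M)$. For a unit vector $\chi$ consider the entire functions
\[
g(z)=\bra{\chi(-\bar z)}M\ket{\phi(z)},\qquad f(z)=\inp{\chi(-\bar z)}{\psi(z)} .
\]
H\"older's inequality gives $|g|\le1$ and $|f|\le\mu$ on the disc $|z|\le1/2$. By Cauchy's estimates,
\[
|g'(0)|\le2,\qquad|f'(0)|\le2,\qquad|g(\theta)-g(0)-\theta g'(0)|\le6\theta^2 .
\]
Moreover $g'(0)-f'(0)=\inp\chi\zeta$ with $\zeta=M\phi'(0)-\psi'(0)$. Since $\chi$ is arbitrary, $\|\zeta\|\le4$. As $\inp\psi{\psi'(0)}=-\sH(\psi)$, we have $J=\re\inp\psi\zeta$, and so $|J|\le4\mu$.

Now let $Y=\|M\phi(\theta)\|_\theta$, and choose $\chi$ with $M\phi(\theta)=Y\chi(\theta)$. Then $g(\theta)=Y$, so $Y\le\mu+3\theta$. If $\mu\le\theta$, then $Y^2\le16\theta^2$ and $2\theta J\ge-8\theta^2$, and we are done.

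Suppose that $\mu>\theta$, and put $r=\|\chi-\psi/\mu\|$. Then $\re g(0)=\re f(0)=\mu(1-r^2/2)$. The Schwarz--Pick lemma, applied to $f(z/2)/\mu$, gives
\[
|f'(0)|\le2\mu\big(1-|f(0)/\mu|^2\big)\le2\mu r^2 .
\]
Also $\re\inp\chi\zeta\le J/\mu+4r$. Therefore
\[
Y\le\mu+\frac{\theta J}\mu-\frac{\mu r^2}4+4\theta r+6\theta^2\le\mu+\frac{\theta J+22\theta^2}{\mu}.
\]
The last fraction has absolute value at most $26\theta$. Squaring gives the claim, since $44+26^2=720$.
\end{proof}

\section{Many rounds}\label{app:many}

We prove Proposition~\ref{prop:many}. By linearity we may assume that the initial state is a unit vector of Schmidt rank at most $e^q$. Alice chooses the type of round $j$, and measures, only when that round begins. By enlarging Bob's space, we may assume that in an open round he applies one Kraus operator $L_a$ for each answer, with $\sum_aL_a^\dagger L_a=\id$, and that in a key round he does nothing. The $L_a$ may depend on the public history.

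In an idle round we let Alice measure $\bar R_j$ in the standard basis and $A_j$ in a basis chosen below. She never uses these systems again, so this does not change the probability to be bounded.

\subsection{The potential}

Let $\mathbf h$ be the public history and $\mathbf t$ the list of Alice's labels in the key rounds so far. For a complete history, let $\{P(\mathbf h,\mathbf t)\}_{\mathbf t}$ be the POVM of Bob's final guess. By continuity we may take its elements positive definite. For shorter histories define $P=P(\mathbf h,\mathbf t)$ backwards by
\begin{equation}\label{eq:back}
P=(1-\gamma)P_{\rm open}+\gamma P_{\rm key},\qquad
P_{\rm open}=\sum_aL_a^\dagger P_aL_a,\qquad P_{\rm key}=\sum_tP_t .
\end{equation}
Here $P_a$ belongs to the history extended by an open round with answer $a$, and $P_t$ to the history extended by a key round with label $t$. All these operators act on Bob's side and are positive definite. By induction $\sum_{\mathbf t}P(\mathbf h,\mathbf t)=\id$, so $P=\id$ at the start.

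Let $w$ be the full history after $j$ rounds, including Alice's round types and all her outcomes. Let $v_w$ be the corresponding unnormalized state vector, $s(w)$ the total score, and $P(w)$ the operator just defined. For small $\kappa,\theta>0$ put
\[
Z_j=\sum_we^{2\theta s(w)}\,\big\|P(w)^{\kappa/2}v_w\big\|_\theta^2 .
\]
By~\eqref{eq:rank} and $P^\kappa\ge P$,
\[
Z_0\le e^{2\theta q},\qquad Z_m\ge e^{2\theta\beta m}\Pr\Big[\sum_js_j\ge\beta m\text{ and Bob guesses all }t_j\Big].
\]
Since $9/\ln2<13$, it suffices to prove
\begin{equation}\label{eq:step}
Z_{j+1}\le e^{18N\gamma\theta}Z_j .
\end{equation}

Fix $w$ with $v_w\ne0$, and rescale so that $P^{\kappa/2}v_w=\phi(\theta)$ for a unit vector $\phi$. Let $\tau$ be the marginal of $\phi$ on Alice's side, and let $\langle\cdot\rangle$ denote expectation in $\phi$. Put
\[
F_a=P_a^{\kappa/2}L_aP^{-\kappa/2},\qquad F_t=P_t^{\kappa/2}P^{-\kappa/2}.
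\]
The extensions of $w$ contribute $\sum_ie^{2\theta s_i}\|M_i\phi(\theta)\|_\theta^2$ to $Z_{j+1}$, where $s_i$ is the score of the new round. The operators $M_i$ for idle, scored and key rounds are
\[
\sqrt{1-2\gamma}\,\bra{r,x}\otimes F_a,\qquad\sqrt{\gamma G_k}\otimes F_a,\qquad\sqrt\gamma\,Q_t\otimes F_t .
\]

Define $V_{\rm open}=\sum_aF_a^\dagger F_a$, $V_t=F_t^\dagger F_t$, $V_{\rm key}=P^{-\kappa/2}P_{\rm key}^\kappa P^{-\kappa/2}$ and $\Gamma=\gamma^{-\kappa}$. The function $x^\kappa$ is operator monotone and operator concave~\cite{bhatia}. In particular $\sum_aL_a^\dagger P_a^\kappa L_a\le P_{\rm open}^\kappa$. Together with~\eqref{eq:back} and $P_{\rm open},P_{\rm key}\le P/\gamma$, this gives
\begin{equation}\label{eq:V}
(1-\gamma)V_{\rm open}+\gamma V_{\rm key}\le\id,\qquad V_{\rm open}\le\Gamma\id,\qquad V_t\le V_{\rm key}\le\Gamma\id .
\end{equation}
The total weight $\Sigma=\sum_i\|M_i\phi\|^2$ therefore satisfies
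\begin{equation}\label{eq:mass}
\Sigma=(1-\gamma)\langle V_{\rm open}\rangle+\gamma\sum_t\langle Q_t\otimes V_t\rangle\le1-\gamma\sum_t\big\langle Q_t\otimes(V_{\rm key}-V_t)\big\rangle\le1 .
\end{equation}
Let $\varrho_a$ be Alice's marginal of $F_a\phi$, and let $\varrho=\sum_a\varrho_a$. Neither $\Sigma$ nor the $\varrho_a$ depend on the basis used in the current idle round.

\subsection{Either weight is lost or the labels are incoherent}

\begin{lemma}\label{lem:dich}
There are $\kappa,\eta_1>0$, depending only on $\gamma$ and $\eta_0$, such that $\Gamma\le2$ and such that $\Sigma\ge1-\eta_1$ implies~\eqref{eq:offdiag}.
\end{lemma}

\begin{proof}
Let $\zeta=\eta_1/\gamma\le1$, and fix distinct labels $t,t'$. Put $u=(Q_{t'}\otimes P^{-\kappa/2})\phi$. The function $f(x)=\bra u(P_{t'}+xP_t)^\kappa\ket u$ is concave for $x\ge0$. By~\eqref{eq:V} and~\eqref{eq:mass}, $f(0)\le\Gamma$ and $f(1)-f(0)\le\zeta$. Hence $f(1/\zeta)\le\Gamma+1$. Since $(P_{t'}+P_t/\zeta)^\kappa\ge\zeta^{-\kappa}P_t^\kappa$, we obtain
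\begin{equation}\label{eq:wrong}
\langle Q_{t'}\otimes V_t\rangle\le(\Gamma+1)\zeta^\kappa .
\end{equation}

Let $\xi_t$ be Alice's marginal of $F_t\phi$. By~\eqref{eq:V}, the operators $\Gamma\tau-\varrho$ and $\Gamma\tau-\xi_t$ are positive, and
\[
(1-\gamma)\tr(\Gamma\tau-\varrho)+\gamma\sum_t\tr\big[Q_t(\Gamma\tau-\xi_t)\big]=\Gamma-\Sigma .
\]
Each trace on the left is thus at most $b=(\Gamma-1+\eta_1)/\gamma$. Now write
\[
\varrho=-(\Gamma\tau-\varrho)+(\Gamma\tau-\xi_t)+\xi_t ,
\]
and use $\|Q_tYQ_{t'}\|_1^2\le\tr(Q_tY)\tr(Q_{t'}Y)$, which holds for $Y\ge0$. With~\eqref{eq:wrong} this gives
\[
\|Q_t\varrho\,Q_{t'}\|_1\le b+\sqrt{\Gamma b}+\sqrt{\Gamma(\Gamma+1)\zeta^\kappa},\qquad\tr\varrho\ge1-b .
\]
Choose first $\kappa$ so that $(\Gamma-1)/\gamma$ is small enough, and then $\eta_1$.
\end{proof}

\subsection{Proof of the one-step bound}

Each $M_i$ has size at most $\sqrt2$. The number of indices $i$ and the scores $s_i$ are bounded by constants of the protocol. So Lemma~\ref{lem:norm} gives
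\begin{equation}\label{eq:expand}
\sum_ie^{2\theta s_i}\|M_i\phi(\theta)\|_\theta^2\le\Sigma+2\theta\Xi+C_1\theta^2,\qquad
\Xi=\sum_i\big(J(M_i)+s_i\|M_i\phi\|^2\big),
\end{equation}
with $|\Xi|\le C_1$. The constant $C_1$ does not depend on $m$, $w$ or Bob's strategy.

If $\Sigma<1-\eta_1$, choose any idle basis. For small $\theta$, the right side of~\eqref{eq:expand} is at most one.

If $\Sigma\ge1-\eta_1$, Lemma~\ref{lem:dich} lets us choose the idle basis from Lemma~\ref{lem:round}. Since $\varrho\le\Gamma\tau$, the support of $\varrho$ lies in that of $\tau$, and positivity of relative entropy gives $\tr(\varrho\ln\tau)\le-\sH(\varrho)$. We bound the three parts of $\Xi$.
\begin{itemize}
\item The idle terms sum to
\[
(1-2\gamma)\Big[\sum_{a,r,x}\sH\big(\bra{r,x}\varrho_a\ket{r,x}\big)+\tr(\varrho\ln\tau)\Big]\le-(1-2\gamma)\sum_a\tr(O_a\varrho_a).
\]
\item In the scored terms, the $J(M_i)$ sum to
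\[
\gamma\Big[\sum_{a,k}\sH\big(\sqrt{G_k}\varrho_a\sqrt{G_k}\big)+\tr(\varrho\ln\tau)\Big],
\]
which is at most zero by~\eqref{eq:H}. The scores contribute exactly $(1-2\gamma)\sum_a\tr(O_a\varrho_a)$.
\item There are at most $N$ key terms, each with size at most $\sqrt{2\gamma}$ and score zero. By Lemma~\ref{lem:norm} they contribute at most $8N\gamma$.
\end{itemize}
Thus $\Xi\le8N\gamma$, and the right side of~\eqref{eq:expand} is at most $1+16N\gamma\theta+C_1\theta^2$. For small $\theta$ this is at most $e^{18N\gamma\theta}$. Summing over $w$ proves~\eqref{eq:step}, and with it Proposition~\ref{prop:many}. \qed

\section{Consumption witnesses}\label{app:witness}

We use two known inequalities. Let $\psi$ be a unit vector on $AA'BB'$. Fix orthonormal bases of $A$ and $B$, and put
\[
\psi_{zx}=\inp{x,z}{\psi},\qquad p_{zx}=\|\psi_{zx}\|^2,\qquad\Delta=S(\psi_{AA'})-\sum_{z,x}\sH(\psi_{zx}).
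\]
\begin{enumerate}
\item[(I)] (Adesso and Fang~\cite[Theorem~2]{af}.) If $\dim B=2$, then $\Delta\ge S(\pi)$, where $\pi$ is the qubit state with entries $\pi_{zz'}=\sum_x\sqrt{p_{zx}p_{z'x}}$.
\item[(II)] (Fang~\cite[Theorem~4.1 and Sec.~4.2]{fang}.) If $\dim A=\dim B=D$, then $\Delta\ge\mathcal E_D(f)$. Here $f$ is the overlap of $\psi_{AB}$ with $D^{-1/2}\sum_z\ket{z,z}$, and $\mathcal E_D(f)$ is the entanglement of formation of the isotropic state with that overlap.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $\sigma$ be a state on $AA'B$ and let $\psi$ purify it, so that $\Delta=\Delta_\cX(\sigma)$.

Suppose that $B$ is a qubit. The vectors $\psi_z=\inp z\psi$ purify the operators $\sigma^z=\bra z\sigma_{AB}\ket z$ on $A$. Choose $\cX$ to attain their fidelity~\cite{fuchs}, so that $\pi_{01}=\|\sqrt{\sigma^0}\sqrt{\sigma^1}\|_1$. By Uhlmann's theorem, $\pi_{01}=\bra{\psi_0}U\ket{\psi_1}$ for some unitary $U$ on $A'B'$.

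We now align phases as in~\cite[Sec.~III\,B]{af}. Measuring $A'B'$ in an eigenbasis of $U$, with eigenvalues $u_e$, decomposes $\sigma_{AB}$ into unnormalized pure states. Conjugate the $B$-marginal of the $e$-th state by $\operatorname{diag}(1,u_e)$. The results sum to $\pi$, so~\eqref{eq:H} gives $S(\pi)\ge E_F(\sigma_{AB})$. By (I), $\Delta_\cX(\sigma)\ge E_F(\sigma_{AB})$.

In the isotropic case, use (II) in the bases that define $\rho$.

In both cases $\max_\cX\Delta_\cX(\sigma)$ is bounded below by a continuous convex function of $\sigma_{AB}$ whose value at $\rho$ is $E_F(\rho)$. Such a function is the supremum of its affine minorants $\tr(W\sigma_{AB})$. By homogeneity each such $W$ is a consumption witness.
\end{proof}

\section{The attack}\label{app:attack}

That $\Lambda$ can be simulated sequentially at rate $E_F(\Lambda)$ is shown in~\cite[Lemma~4]{af}. We need to control the Schmidt rank at every waiting time, and Lemma~\ref{lem:norm} does this directly.

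\begin{proof}[Proof of Proposition~\ref{prop:attack}]
Fix $E_F(\Lambda)<E_1<E_2<\nu$. For an input state $\xi$, the infimum of $\sum_k\sH(K_k\xi K_k^\dagger)$ over finite Kraus representations of $\Lambda$ is the entanglement of formation between the output and a purification of $\xi$. The sum is concave and continuous in $\xi$, and mixing two representations mixes its values. As in~\cite{bbcw}, the minimax theorem~\cite{fan} gives one representation with $\sum_k\sH(K_k\xi K_k^\dagger)\le E_1$ for all $\xi$.

\emph{The purified protocol.} Let both parties keep their coins and outcomes coherent, measuring only the messages that they send. Replace each use of $\Lambda$ by the instrument $\{K_k\}$. Let the record $w$ consist of the messages and the indices $k$. A dishonest party knows $w$, because he implements the channel. For committed bit $b$, the state at any time is a family of bipartite vectors $\Psi_{b,w}$. Put $Z_b=\sum_w\|\Psi_{b,w}\|_\theta^2$, which is initially one.

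If $v$ has marginal $\xi$, then $\|v\|_\theta^2=(\tr\xi^a)^{1/a}$ with $a=1/(1+2\theta)<1$. This function of $\xi$ is concave and homogeneous, hence superadditive. A local operation with a public outcome splits the other party's marginal into a sum, so it does not increase $Z_b$.

A channel use applies operators $M_k=\sum_i\bra i\otimes K_k\ket i$, which move a system across the cut. They have bounded size and satisfy $\sum_kM_k^\dagger M_k=\id$. For every unit vector $\phi$,
\[
\sum_kJ(M_k)=\sum_k\sH(M_k\phi)-\sH(\phi)\le E_1 .
\]
Indeed, by subadditivity $\sH(M_k\phi)$ is at most $\sH$ of the channel output plus $\sH$ of the receiver's earlier systems. The first terms sum to at most $E_1$, and by~\eqref{eq:H} the second sum to at most $\sH(\phi)$. By Lemma~\ref{lem:norm}, for a small constant $\theta$ each use multiplies $Z_b$ by at most $e^{2\theta E_2}$. So $Z_b\le e^{2\theta nE_2}$ at all times.

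\emph{Compression.} Let $r=\lfloor e^{\nu n}/4\rfloor$. With $1/s=1/2+\theta$, all Schmidt coefficients of a vector $v$ beyond the $r$ largest are at most $r^{-1/s}\|v\|_\theta$. Deleting them therefore changes $v$ by at most $r^{-\theta}\|v\|_\theta$ in Euclidean norm.

After each channel use, the cheater projects his side onto the span of the $r$ leading Schmidt vectors of the two current vectors, for $b=0$ and $b=1$. He gives up if the projection fails. These projections do not increase $Z_b$, so together they change each family by at most
\[
\eps'=n\,r^{-\theta}e^{\theta nE_2}=2^{-\Omega(n)}.
\]
Until the next channel use, both vectors have Schmidt rank at most $2r$. At every waiting time the cheater's state thus lies in a subspace of dimension at most $4r\le e^{\nu n}$ that he knows. Hence either party can run the purified protocol within his storage, up to an error $O(\eps')$.

\emph{Changing the bit.} Apply this to the receiver. By the hiding assumption, his two states in the purified protocol, including $w$, are $(\eps+O(\eps'))$-close after the commit phase. Uhlmann's theorem gives unitaries $U_w$ on the committer's side with
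\[
\sum_w\bra{\Psi_{1,w}}U_w\ket{\Psi_{0,w}}\ge1-\eps-O(\eps').
\]
A dishonest committer runs the compressed purified protocol for $b=0$. To open $0$, he continues with it. To open $1$, he applies $U_w$ and continues as for $b=1$. A local unitary leaves the potential unchanged, so the same compression covers the opening phase. Each opening succeeds with probability at least $1-O(\sqrt{\eps+\eps'})$.
\end{proof}

\end{document}
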